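# Significant Pattern Mining with Unknown Ordinal Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Tran, Fukuchi, Akimoto and Sakuma proposed SPUR, a multiple-testing procedure that uses a declared preference order to find useful significant patterns. We ask how much that declaration is worth. Suppose that a single list must serve many users, each of whom takes her favorite listed pattern. For every user, the probability that this pattern is a false discovery must be at most $\alpha$.

For independent p-values, we give a procedure with this guarantee for any family of strict total orders. We analyze its power when about $r$ of the $m$ patterns are true, placed at random, with p-values obeying a power-law bound. If utilities are linear in at most three attributes, it needs the same signal strength, up to a constant, as the best procedure that knows the user's order. With $d\ge4$ attributes and $r\ge2d$, the worst-case loss is of order $d\log(r/d)$, and no procedure does better. Both results follow from bounds in terms of one combinatorial parameter of the preference family. The results are information-theoretic: the constants are large, and the procedure is not known to be efficient.

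## 1 Introduction

Statistically significant pattern mining (SSPM) searches for patterns associated with a class label while controlling false discoveries. Tran et al. [21] added a preference order to this task. Their procedure SPUR stops testing patterns that are less useful than one already discovered, which leaves more of the significance budget for the useful ones.

A published analysis, however, has many readers. In the medication example of [21], each drug combination has a cost and an adverse-effect level, and different patients weigh these differently. Running SPUR separately for each patient requires collecting their orders. It also rewards misreporting, because a false declaration can return a pattern that the patient likes better (Section 4.3).

In this study, we ask whether the declaration can be dropped. We call a list *safe* if, for each user, her favorite listed pattern is a false discovery with probability at most $\alpha$. The goal is that each user obtains her favorite *true* pattern with probability $0.9$.

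Two challenges arise. First, the usual error rates do not fit. Familywise error rate (FWER) control is more than we need, and false discovery rate (FDR) control is not enough. Second, an individual user typically meets a true pattern among her first $m/r$ choices, but some users meet a much longer run without one. A common threshold that protects these users is too strict for the rest.

Our contributions are as follows. The power statements refer to the random-signal model of Section 4.2.

- We formulate safe lists and observe that they are exactly the valid procedures that no user can manipulate (Proposition 4.2).
- We propose SLATE (Significant List for Any TastE). It is safe for independent p-values and any family of strict total orders (Theorem 6.1).
- We define the *depth* $s(r)$ of a preference family. SLATE succeeds when the p-values of true patterns are at most a constant times $\alpha r/(m\,s(r))$ (Theorem 6.2). A lower bound for all safe procedures matches this on replicated versions of every family (Theorem 6.3 and Corollary 6.4).
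- We deduce the largest p-value scale at which the goal is attainable (Theorem 6.6):

| What the analyst knows about the user | Attainable scale |
|---|---|
| Her exact order | $\alpha r/m$ |
| Linear utility in $d\le3$ attributes | $\alpha r/m$ |
| Linear utility in $d\ge4$ attributes (worst case, $r\ge2d$) | $\alpha r/(m\,d\log(r/d))$ |
| Nothing | $\alpha/m$ |

Thus, with three attributes, every user gets an individual guarantee at the scale of the Benjamini–Hochberg threshold. This improves on Holm's procedure by a factor of order $r$.

Sections 2 and 3 cover related work and preliminaries, and Section 4 defines the problem. Section 5 presents the method, Section 6 analyzes it, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Work

Most SSPM methods, such as LAMP [20], control the FWER without reference to utility. The closest work is SPUR [21], which uses one declared order. He, Luo and Guo [11] rank hypotheses through a specified utility function. Katsevich, Sabatti and Bogomolov [14] control the FDR after a prespecified filter. Goeman and Solari [9] bound false discoveries simultaneously over all selected sets, which for single patterns amounts to FWER control. Soloff, Xiang and Fithian [19] also bound the error probability of one particular discovery, the least significant one. To our knowledge, the optimal power of one list serving a family of preference orders has not been studied.

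Raising thresholds after discoveries goes back to Holm [12]; see also [8]. Using one random group of hypotheses to set thresholds for another resembles cross-weighting [13].

Our combinatorial tools come from the theory of $\varepsilon$-nets [10]. The contrast between three and four dimensions is known for nets of half-spaces [15, 16], and we use the construction of Pach and Tardos [16]. Depth is a randomized relative of the rank-regret of a shortlist [1].

Our trimming lemma is in the spirit of exponential decay [5] and quasi-uniform sampling [3, 22]. Those results start from bounds on the number of cells or shallow ranges. Ours assumes only that good subsets exist, which is what allows a matching lower bound. Its proof uses a Lindeberg-type replacement argument with a soft maximum, as in [4].

## 3 Preliminaries

### 3.1 Multiple testing

Let $H$ be a set of $m$ patterns. Each $h\in H$ has a null hypothesis and a p-value $p_h$. As in [21], $T$ is the set of true null hypotheses and $F=H\setminus T$. We call the members of $T$ *nulls* and the members of $F$ *true patterns*.

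A *procedure* maps the p-values, and possibly independent random bits, to a list $R\subseteq H$. Its FWER is $\Pr[R\cap T\ne\emptyset]$.

### 3.2 Assumption and the target problem class

**Assumption 3.1 (Independence).** *The p-values are independent, and $\Pr[p_h\le t]\le t$ for all $h\in T$ and $t\in[0,1]$.*

For example, suppose the transactions are i.i.d. and no transaction contains two candidate patterns. Given which transactions contain which patterns, the class counts are independent binomials. One-sided binomial tests against a fixed reference rate then satisfy the assumption.

Our assumption is stronger than that of [21], which concerns only pairs of a null and a true pattern. We do not claim it for Fisher p-values, which share the class total. Proposition 5.3 gives a weaker result whose error guarantee holds under arbitrary dependence.

## 4 Problem setting

### 4.1 Ordinal utilities and safe lists

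A *domain* $\mathcal D$ is a nonempty set of strict total orders on $H$, called *users*. We write $\mathrm{top}_\succ(R)$ for the best member of $R$ under $\succ$. This is the single element of the dominating subset of [21]. We set $\mathrm{top}_\succ(\emptyset)=\bot$, which every user ranks last. An *upper set* consists of the $k$ best patterns of some user, for some $0\le k\le m$.

A domain is *linear in $d$ attributes* if there are distinct vectors $v_h\in\mathbb R^d$ such that every user ranks patterns by increasing cost $\langle u,v_h\rangle$, without ties, for some weights $u$.

**Definition 4.1 (Safety).** *A procedure is $\alpha$-safe for $\mathcal D$ if*
$$\Pr[\mathrm{top}_\succ(R)\in T]\le\alpha$$
*for every user in $\mathcal D$, every $T$, and every distribution satisfying Assumption 3.1.*

The guarantee holds for each user separately, and her true order must not depend on the data. Nothing is claimed about the rest of the list.

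When $\mathcal D$ contains all orders, safety is FWER control, because some user ranks $T$ first. The average of the same error probability over all orders is the FDR.

One could instead use a *mechanism* that returns $\varphi(\succ)\in H\cup\{\bot\}$ to a user who declares $\succ$. Call it *strategy-proof* if, for all data and random bits, no user prefers the outcome of another declaration in $\mathcal D$ to her own. The following is the standard taxation principle of mechanism design.

**Proposition 4.2.** *A mechanism is strategy-proof if and only if $\varphi(\succ)=\mathrm{top}_\succ(R)$ for a list $R$ that does not depend on $\succ$.*

*Proof.* Given a strategy-proof $\varphi$, let $R$ be the set of patterns returned under some declaration. The converse is immediate. ∎

### 4.2 Criterion for utility evaluation

Safety is required for every $T$, but we evaluate power in a two-group model.

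- Each pattern belongs to $F$ independently with probability $q$. We put $r=qm$.
- Given $F$, the p-values are independent. They are uniform on $T$ and have distribution function $G$ on $F$.

Fix $\gamma\in(0,1)$. For $\tau\in(0,1]$, let $\mathcal G(\tau)$ be the class of all $G$ with
$$G(t)\ge(t/\tau)^\gamma\qquad(0\le t\le\tau).$$
The boundary case is the beta alternative [17], rescaled to $[0,\tau]$. A larger $\tau$ allows weaker signals.

The *power* of a procedure for a user is $\Pr[\mathrm{top}_\succ(R)=\mathrm{top}_\succ(F)]$.

**Definition 4.3 (Critical scale).** *The critical scale $\tau^*$ is the supremum of all $\tau$ for which some $\alpha$-safe procedure has power at least $0.9$ for every user and every $G\in\mathcal G(\tau)$.*

### 4.3 Existing approaches and their limitations

We consider SPUR without Tarone's adjustment, which has no effect on uniform p-values.

**SPUR with a declared order** is not strategy-proof. Let $(p_a,p_b,p_c)=(0.9\alpha,1,0)$ and $a\succ b\succ c$. A truthful user receives $c$, since the second threshold is $\alpha/2$. If she declares $a\succ c\succ b$, the second threshold is $\alpha$ and she receives $a$.

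**SPUR with the partial order on which all users agree** gives one list. However, it reduces to Holm's procedure when no pattern is unanimously preferred to another. Holm's procedure needs $\tau=O(\alpha/m)$ (Section 6.4).

**The Benjamini–Hochberg procedure** [2] is not safe. Suppose a user's top $m/2$ patterns are independent uniform nulls and all other p-values are zero. Every p-value below $\alpha/2$ is then rejected, so her error probability is at least $1-(1-\alpha/2)^{m/2}$. This is the phenomenon noted by Finner and Roters [7].

## 5 Proposed method

### 5.1 The proposed method: SLATE

We need to count the candidates that a user could prefer to everything already listed.

**Definition 5.1 (Width and depth).** *For $W,S\subseteq H$, let*
$$\mathrm{width}(W\mid S)=\max\{|U\cap W|: U\text{ is an upper set},\ U\cap S=\emptyset\}.$$
*For nonempty $X\subseteq H$, let $\mathrm{depth}(X)$ be the least $s$ for which some random subset $Y\subseteq X$ satisfies*
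$$\Pr[x\in Y]\ge\tfrac18\ \text{ for all }x\in X,\qquad \mathrm{width}(Y\mid X\setminus Y)\le s\ \text{ always}.$$
*For real $n>0$, let $s(n)=\max\{\mathrm{depth}(X):1\le|X|\le\lceil n\rceil\}$.*

In words, each member of $X$ can be deleted with probability $1/8$ in such a way that every user keeps one of her $s+1$ favorites in $X$. We always have $1\le\mathrm{depth}(X)\le|X|$.

The deleted set may be chosen with full knowledge of $X$. The discoveries of a testing procedure, by contrast, fall at random. Our main technical result shows that a random set does almost as well, once we may drop a few candidates.

**Lemma 5.2 (Trimming).** *There is an absolute constant $C_0\ge1$ with the following property. For every $W\subseteq H$ and $\delta\in(0,1/2]$, there is a randomized rule that maps each nonempty $S\subseteq W$ to a set $W'=\mathrm{Trim}(W,S,\delta)\subseteq W$ such that, with $n=|S|$:*

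1. *$\mathrm{width}(W'\mid S)\le C_0\,s(n)\,|W|/(\delta n)$ always;*
2. *if $S$ is a uniformly random $n$-subset of $W$, then $\Pr[h\notin W']\le\delta$ for every $h\in W$.*

*Proof.* Appendix A. ∎

We also set $\mathrm{Trim}(W,\emptyset,\delta)=W$.

> **Algorithm 1: SLATE**
>
> **Data:** p-values, domain $\mathcal D$, level $\alpha$, tolerance $\eta\in(0,1/2]$. **Result:** list $R$.
>
> 1. Give each pattern an independent label $\lambda_h$, with $\Pr[\lambda_h=j]=2^{-j}$ for $j\ge1$.
> 2. Set $J\leftarrow\lceil\log_2m\rceil$, $R\leftarrow\emptyset$ and $W\leftarrow H$.
> 3. For $j=J,J-1,\dots,0$:
>    - Set $L_j\leftarrow\max\{1,\mathrm{width}(W\mid R)\}$ and $t_j\leftarrow\alpha2^{-j-1}/L_j$.
>    - If $j=0$, return $R\cup\{h\in W:p_h\le t_0\}$.
>    - Set $S_j\leftarrow\{h\in W:\lambda_h=j,\ p_h\le t_j\}$ and $R\leftarrow R\cup S_j$.
>    - Set $W\leftarrow\mathrm{Trim}(W,S_j,\delta_j)\setminus S_j$, where $\delta_j=\eta^22^{-j-1}$.

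The algorithm does not use $q$, $\tau$ or $\gamma$.

### 5.2 An intuitive explanation

Consider first one round without trimming. Fix $L\le m$ and let $S=\{h:p_h\le\alpha/L\}$. Publish $S$ if it meets the top $L$ patterns of every user, and otherwise publish nothing.

**Proposition 5.3 (One round).** *This list has error probability at most $\alpha$ for each user, under arbitrary dependence between valid p-values. Suppose there are $N$ distinct upper sets of size $L$. In the model of Section 4.2, if $L\ge q^{-1}\ln(N/\eta)$ and $\tau\le\alpha/L$, the power is at least $1-\alpha-\eta$.*

*Proof.* An error requires a null with $p_h\le\alpha/L$ among the user's top $L$ patterns, so a union bound applies. With probability at least $1-Ne^{-qL}$, the set $F$ meets all $N$ upper sets, and then $F\subseteq R$. In that case the user succeeds unless she makes an error. ∎

The factor $\ln N$ pays for the unluckiest user. SLATE avoids it by dropping the candidates that create long runs without a discovery. By Lemma 5.2(2), no particular pattern is likely to be dropped, so no particular user is likely to suffer. Each round reduces the width, which raises the next threshold and yields more discoveries.

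## 6 Theoretical analysis

### 6.1 Error guarantee

**Theorem 6.1 (Safety).** *SLATE is $\alpha$-safe for every domain.*

*Proof.* Appendix B.1. ∎

If a user's final choice was listed in round $j$, she prefers it to everything listed earlier. At most $L_j$ candidates have this property, so round $j$ costs her at most $L_jt_j$.

### 6.2 Utility guarantee

**Theorem 6.2 (Power).** *For $\gamma\in(0,1)$ and $\eta\in(0,1/2]$ there is $c=c(\gamma,\eta)>0$ such that the following holds for every domain. In the model of Section 4.2, if $G\in\mathcal G(\tau)$ and*
$$\tau\le c\,\frac{\alpha q}{s(r)},$$
*then SLATE has power at least $1-\alpha-3\eta$ for every user.*

*Proof.* Appendix B.2. ∎

For $\alpha\le1/20$, taking $\eta=1/60$ gives $\tau^*\ge c\,\alpha q/s(r)$.

### 6.3 Optimality

Let $X$ be a set with its own domain. We say that $(H,\mathcal D)$ *contains a $b$-fold copy* of $X$ if there are disjoint $b$-element sets $C_x\subseteq H$, for $x\in X$, such that $\bigcup_{x\in U}C_x$ is an upper set of $H$ whenever $U$ is an upper set of $X$.

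**Theorem 6.3 (Lower bound).** *Let $\alpha\le1/20$ and $q=1/(2b)$ for an integer $b\ge2$. If $(H,\mathcal D)$ contains a $b$-fold copy of $X$, then*
$$\tau^*\le50\cdot4^{1/\gamma}\,\frac{\alpha q}{\mathrm{depth}(X)}.$$

*Proof.* Appendix B.3. ∎

This covers randomized and non-monotone procedures that know all model parameters. The proof turns any powerful safe procedure into a random set $Y$ as in Definition 5.1.

Below, $\asymp$ denotes equality up to factors that depend only on $\gamma$.

**Corollary 6.4 (Sharpness of depth).** *Let $\alpha,b,q$ be as in Theorem 6.3. Given any domain and any integer $n\ge1$, choose $X$ with $|X|\le n$ and depth $s(n)$. Replace each member of $X$ by $b$ copies, which all users rank consecutively and in the same internal order. The resulting domain has $\tau^*\asymp\alpha q/s(n)$.*

*Proof.* Appendix B.4. ∎

### 6.4 Linear utilities

**Proposition 6.5.** *There are absolute constants $c,C>0$ such that:*

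1. *every domain linear in $d\le3$ attributes has $s(n)=1$;*
2. *every domain linear in $d$ attributes has $s(n)\le Cd\log(n/d)$ for integers $n\ge2d$;*
3. *for $d\ge4$ and integers $n\ge2d$, some set of at most $n$ points in $\mathbb R^d$ has depth at least $cd\log(n/d)$, using only users with positive weights.*

*Proof.* Appendix B.5. ∎

**Theorem 6.6 (The price of unknown preferences).** *Consider the model of Section 4.2 with $\alpha\le1/20$, $q=1/(2b)$ for an integer $b\ge2$, and $r=qm\ge1$.*

- *(a) For a single user, $\tau^*\asymp\alpha q$.*
- *(b) For every domain linear in at most three attributes, $\tau^*\asymp\alpha q$.*
- *(c) For $d\ge4$ and $r\ge2d$, the minimum of $\tau^*$ over domains on $m$ patterns that are linear in $d$ attributes is $\asymp\alpha q/(d\log(r/d))$.*
- *(d) For the domain of all orders, $\tau^*\asymp\alpha/m$.*

*SLATE attains each of these rates.*

*Proof.* Appendix B.6. ∎

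Part (b) includes users who rank points of the plane by distance from a personal ideal point, since squared distance is an affine function of $(v,\|v\|^2)$.

Part (d) justifies our claim about Holm's procedure. It is safe for all orders and, by symmetry, equally powerful for each. It therefore needs $\tau=O(\alpha/m)$ on any domain.

## 7 Conclusion

We studied significant pattern mining when users' preference orders are not disclosed. For independent p-values and randomly placed signals, we bounded the cost of nondisclosure by the depth of the preference family and showed that the bound is attained. For linear utilities, the cost is a constant with up to three attributes and logarithmic in the worst case from four on.

We report no experiments. The trimming rule comes from an exponentially large linear program, and its constant is far too large for practical use. An efficient rule with a moderate constant remains to be found, as does the sharp cost under dependence.

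## A Appendix: Proof of Lemma 5.2

Let $M=|W|$ and fix $1\le n\le M$. Put
$$s=s(n),\qquad K=e^{32},\qquad\theta=\frac{n}{32KM}.$$
Let $X$ contain each member of $W$ independently with probability $\theta$.

Call $w\in[0,\infty)^W$ *feasible for* $Z\subseteq W$ if $\sum_{h\in U\cap W}w_h\le s$ for every upper set $U$ disjoint from $Z$. Fix weights $\nu_h>0$ with sum $1$. For capacities $z\in[0,\infty)^W$, define
$$V(z,Z)=\max\Big\{\sum_h\nu_hw_h:\ 0\le w\le z,\ w\text{ feasible for }Z\Big\}.$$
The function $V$ is nondecreasing in both arguments and concave in $z$. Raising $z_h$ from $0$ to $1$ raises it by at most $\nu_h$, because setting $w_h=0$ preserves feasibility.

The first lemma replaces a set $Y$ chosen with knowledge of $X$ by weights spread thinly over all of $W$.

**Lemma A.1.**
$$\mathrm E\,V(K\theta\mathbf 1,X)\ \ge\ \mathrm E\max_{Y\subseteq X}V(\mathbf 1_Y,X\setminus Y)-\theta/32.$$

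*Proof.* Number the members of $W$ as $1,\dots,M$ so that $\nu_1\ge\dots\ge\nu_M$. Put $a_i=\nu_i/32$ and $a_0=a_1$. Let $z^{i,Y}_h$ equal $\mathbf 1\{h\in Y\}$ for $h\le i$ and $K\theta$ for $h>i$. Define
$$\Phi_i(a)=a\ln\sum_{Y\subseteq X\cap\{1,\dots,i\}}\exp\big(V(z^{i,Y},X\setminus Y)/a\big).$$
Then $\Phi_0(a)=V(K\theta\mathbf 1,X)$ and $\Phi_M(a)\ge\max_YV(\mathbf 1_Y,X\setminus Y)$. Each $\Phi_i(a)$ is nondecreasing in $a$, by monotonicity of $\ell^{1/a}$ norms. We claim that
$$\mathrm E\,\Phi_{i-1}(a_i)\ge\mathrm E\,\Phi_i(a_i)-\theta a_i.\tag{1}$$
Since $\Phi_{i-1}(a_{i-1})\ge\Phi_{i-1}(a_i)$ and $\sum_{i\ge1}a_i=1/32$, summing (1) proves the lemma.

To prove (1), write $a=a_i$ and condition on $X'=X\setminus\{i\}$. For $Y\subseteq X'\cap\{1,\dots,i-1\}$, use the capacities $z^{i-1,Y}$ away from $i$ and define:

- $v_Y(y)$, the value of $V$ with capacity $y$ at $i$ and $Z=X'\setminus Y$;
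- $v_Y^+$, the value of $V$ with capacity $0$ at $i$ and $Z=(X'\setminus Y)\cup\{i\}$.

Then $v_Y^+\ge v_Y(0)$, and $\Delta_Y=v_Y(1)-v_Y(0)$ lies in $[0,32a]$. Let $\langle\cdot\rangle$ denote the average over $Y$ with weights proportional to $e^{v_Y(0)/a}$.

Suppose $i\notin X$. Since $K\theta\le1$, concavity gives $v_Y(K\theta)\ge v_Y(0)+K\theta\Delta_Y$. By Jensen's inequality,
$$\Phi_{i-1}(a)-\Phi_i(a)\ge a\ln\langle e^{K\theta\Delta/a}\rangle\ge K\theta\langle\Delta\rangle.$$

Suppose $i\in X$. Then
$$\Phi_i(a)=a\ln\sum_Y\big(e^{v_Y^+/a}+e^{v_Y(1)/a}\big),\qquad\Phi_{i-1}(a)\ge a\ln\sum_Ye^{v_Y^+/a}.$$
Using $v_Y^+\ge v_Y(0)$, and $e^x\le1+Kx/32$ on $[0,32]$, we get
$$\Phi_i(a)-\Phi_{i-1}(a)\le a\ln\big(1+\langle e^{\Delta/a}\rangle\big)\le a\langle e^{\Delta/a}\rangle\le a+\tfrac K{32}\langle\Delta\rangle.$$

The two cases have probabilities $1-\theta$ and $\theta$. Hence the conditional mean of $\Phi_{i-1}(a)-\Phi_i(a)$ is at least
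$$K\theta\big(1-\theta-\tfrac1{32}\big)\langle\Delta\rangle-\theta a\ge-\theta a.\qquad∎$$

**Lemma A.2.** *There is a map $S\mapsto A(S)\subseteq W$ on the $n$-subsets of $W$ such that $\mathrm{width}(A(S)\mid S)\le2048K\,s(n)M/n$. For uniformly random $S$, it satisfies $\Pr[h\in A(S)]\ge1/(64K)$ for every $h\in W$.*

*Proof.* If $|X|\le n$, Definition 5.1 gives $Y\subseteq X$ with $\nu(Y)\ge\nu(X)/8$ and $\mathbf 1_Y$ feasible for $X\setminus Y$. By Markov's inequality, both $\Pr[|X|>n]$ and $\Pr[|X\setminus\{h\}|\ge n]$ are at most $1/(32K)\le1/4$. Therefore
$$\mathrm E\max_YV(\mathbf 1_Y,X\setminus Y)\ge\tfrac18\sum_h\nu_h\Pr[h\in X,\ |X|\le n]\ge\tfrac{3\theta}{32}.$$
By Lemma A.1 and the bound $V(K\theta\mathbf 1,\cdot)\le K\theta$,
$$\mathrm E\big[V(K\theta\mathbf 1,X)\,\mathbf 1\{|X|\le n\}\big]\ge\tfrac{3\theta}{32}-\tfrac\theta{32}-\tfrac\theta{32}=\tfrac\theta{32}.$$
We can couple $X$ with a uniform $n$-subset $S$ so that $X\subseteq S$ whenever $|X|\le n$. Thus $\mathrm E\,V(K\theta\mathbf 1,S)\ge\theta/32$. By continuity, this holds for every probability vector $\nu$.

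The maps $S\mapsto w(S)\in[0,K\theta]^W$ with $w(S)$ feasible for $S$ form a compact convex set. Apply the minimax theorem to the bilinear payoff $\sum_h\nu_h\mathrm E\,w_h(S)$. It yields one such map with $\mathrm E\,w_h(S)\ge\theta/32$ for every $h$.

Let $A(S)=\{h:w_h(S)\ge\theta/64\}$. Since $w_h\le K\theta$, we have $\Pr[h\in A(S)]\ge1/(64K)$. Feasibility gives $\mathrm{width}(A(S)\mid S)\le64s/\theta=2048KsM/n$. ∎

*Proof of Lemma 5.2.* Let $k=\lceil64K\ln(1/\delta)\rceil$, so that $k^2=O(1/\delta)$. If $n<k$, return $W$, whose width is at most $M\le kM/n$.

Otherwise put $n'=\lfloor n/k\rfloor\ge n/(2k)$. Consider drawing $k$ independent uniform $n'$-subsets $S^1,\dots,S^k$ and completing their union at random to an $n$-set. By symmetry, that $n$-set is uniform.

Given $S$, the rule Trim draws $(S^1,\dots,S^k)$ from its conditional law given that the completed set is $S$. It returns $W'=\bigcup_iA(S^i)$, where $A$ is the map of Lemma A.2 for size $n'$. Since each $S^i\subseteq S$,
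$$\mathrm{width}(W'\mid S)\le k\cdot2048K\,s(n')M/n'\le4096Kk^2s(n)M/n.$$
This proves (1). If $S$ is uniform, the $S^i$ are independent and uniform. Hence $\Pr[h\notin W']\le(1-1/(64K))^k\le\delta$, which proves (2). ∎

## B Appendix: Other proofs

### B.1 Proof of Theorem 6.1

Let $R_j$ and $W_j$ be the values of $R$ and $W$ at the start of round $j$. The *history* at that time is $(S_i,W_{i-1})_{j<i\le J}$. It determines $R_j$, $W_j$ and $t_J,\dots,t_j$. The thresholds increase from round to round, because the width cannot grow and the budget doubles.

Put $\omega_h=(\lambda_h,p_h)$ and fix a history. Its probability given all the $\omega_h$ is a constant, coming from the random bits of Trim, times a product of indicators, one for each $\omega_h$. Thus the $\omega_h$ remain independent given the history. For $h\in W_j$, the only condition imposed is that $\omega_h$ avoids
$$E_j=\{(\lambda,p):j<\lambda\le J,\ p\le t_\lambda\}\subseteq\{p\le t_j\}.\tag{2}$$
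For a null $h\in W_j$, it follows that
$$\Pr[p_h\le t_j\mid\text{history}]=\frac{\Pr[p_h\le t_j]-\Pr[\omega_h\in E_j]}{1-\Pr[\omega_h\in E_j]}\le\Pr[p_h\le t_j]\le t_j,$$
where the thresholds on the right are treated as constants.

Fix a user, and let $U_j$ be the set of patterns she prefers to every member of $R_j$. This is an upper set disjoint from $R_j$, so $|U_j\cap W_j|\le L_j$. If her final choice is a null listed in round $j$, it lies in $U_j\cap W_j$ and has p-value at most $t_j$. This has probability at most $\mathrm E[L_jt_j]=\alpha2^{-j-1}$. Summing over $j\ge0$ proves the theorem. ∎

### B.2 Proof of Theorem 6.2

Depth is subadditive over disjoint unions, as one sees by taking the union of the two random sets $Y$. Hence, for integers $n\ge1$,
$$s(n)\le(1+n/r)\,s(r).\tag{3}$$
Put $B=16^{1/(1-\gamma)}$ and $c=\eta^3/(6C_0B)$. We use the conditioning in B.1, with the indicator of $h\in F$ added to $\omega_h$. The $\omega_h$ are now i.i.d.

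Given the history before a round $j\ge1$, each member of $W_j$ enters $S_j$ independently, with a common probability at least $2^{-j}qG(t_j)$. In particular, $S_j$ is a uniform subset of $W_j$ given its size.

**Step 1: the threshold reaches $\tau$.** Since $\tau\le\alpha/2$ and $m\le2^J$, we have $t_J\ge(\alpha/2)4^{-J}\ge\tau B^{-J}$.

Fix $j\ge1$ and a history with $\tau B^{-j}\le t_j<\tau$. Put $M=|W_j|$. Then $n=|S_j|$ is binomial with $M$ trials and success probability at least $\theta_j=q2^{-j}B^{-\gamma j}$. Hence $\mathrm E[M/(n+1)]\le1/\theta_j$.

Lemma 5.2(1) and (3) give
$$L_{j-1}\le\frac{C_0s(r)}{\delta_j}\Big(\frac{2M}{n+1}+\frac1q\Big).$$
This also holds for $n=0$, when $L_{j-1}\le\max\{1,M\}$. The conditional mean of $L_{j-1}$ is therefore at most $3C_0s(r)/(\delta_j\theta_j)$. By Markov's inequality, with conditional probability at least $1-\eta2^{-j}$,
$$t_{j-1}=\frac{\alpha2^{-j}}{L_{j-1}}\ge\frac{\eta^3\alpha q}{6C_0s(r)}(16B^\gamma)^{-j}\ge\tau B^{-(j-1)}.$$
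The last step uses $16B^\gamma=B$ and the bound on $\tau$.

Summing the failure probabilities, some round $j\ge0$ has $t_j\ge\tau$ with probability at least $1-\eta$. Then $t_0\ge\tau$. Since $G(\tau)=1$, every true pattern is then listed unless it was *dropped*, that is, removed from $W$ without being listed.

**Step 2: the user's best true pattern is not dropped.** By Lemma 5.2(2), a given $h$ is dropped in round $j$ with probability at most $\delta_j$.

Fix a history through round $j$ in which this happens. The only condition on $\omega_h$ is that it avoids the set $E_{j-1}$ of (2). Since $G(t)\ge t$, a true pattern is no more likely to avoid this set than a null. So the conditional probability of $h\in F$ is at most $q$. Therefore
$$\Pr[h\in F\text{ and }h\text{ is dropped}]\le q\sum_{j\ge1}\delta_j\le q\eta^2/2.$$

Fix a user and let $\ell=\lceil1/(\eta q)\rceil\le2/(\eta q)$. The probability that $F$ is nonempty and misses her top $\ell$ patterns is at most $e^{-1/\eta}\le\eta$. The probability that a true pattern among her top $\ell$ is dropped is at most $\ell q\eta^2/2\le\eta$.

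**Step 3: conclusion.** With probability at least $1-3\eta$, either $F=\emptyset$ or $\mathrm{top}_\succ(F)\in R$. In both cases the user succeeds unless her choice is a null. By Theorem 6.1, applied conditionally on $F$, that has probability at most $\alpha$. ∎

### B.3 Proof of Theorem 6.3

Suppose a safe procedure has power at least $0.9$ for every user when $G(t)=(t/\tau)^\gamma$. Let $P_S$ be the law given $F=S$.

Call $x\in X$ *leading* if $\{x\}$ is an upper set of $X$. For $S$ disjoint from $C_x$, put
$$\beta_x(S)=\frac1b\sum_{h\in C_x}P_{S\cup\{h\}}(h\in R).$$
Let $Y_0(S)$ be the set of leading $x$ with $S\cap C_x=\emptyset$ and $\beta_x(S)\ge1/2$.

**Step 1: $Y_0(F)$ often contains each leading $x$.** The set $C_x$ consists of the top $b$ patterns of some user. She fails if $F\cap C_x=\{h\}$ and $h\notin R$. Hence
$$0.1\ge\frac{qb}{1-q}\,\mathrm E\big[\mathbf 1\{F\cap C_x=\emptyset\}(1-\beta_x(F))\big].$$
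Since $qb=1/2$, this gives $\Pr[F\cap C_x=\emptyset,\ \beta_x(F)<1/2]\le0.4$. Also $(1-q)^b\ge9/16$ for $b\ge2$. Thus
$$\Pr[x\in Y_0(F)]\ge9/16-0.4>1/7.$$

**Step 2: $Y_0(S)$ contains no large upper set.** We use the second-moment method. Let $U\subseteq Y_0(S)$ be a nonempty upper set of $X$. Put $C=\bigcup_{x\in U}C_x$ and $\mathcal A=\{R\cap C\ne\emptyset\}$.

Under $P_S$, the set $C$ is an upper set of nulls, so safety gives $P_S(\mathcal A)\le\alpha$. By the definition of $Y_0(S)$, the mixture $Q=|C|^{-1}\sum_{h\in C}P_{S\cup\{h\}}$ has $Q(\mathcal A)\ge1/2$. Its density with respect to $P_S$ is $|C|^{-1}\sum_{h\in C}g(p_h)$, where $g=G'$.

Split $g$ at $\tau_0=4^{-1/\gamma}\tau$. The part below $\tau_0$ has integral $1/4$. The part above has integral $3/4$ and is bounded by $1/\tau_0$. Under $P_S$, its average over $C$ therefore has variance at most $1/(\tau_0|C|)$. By the Cauchy–Schwarz inequality,
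$$\frac12\le Q(\mathcal A)\le\frac14+\frac{3\alpha}4+\sqrt{\frac{\alpha}{\tau_0|C|}}.$$
Since $\alpha\le1/20$, the square root is at least $1/5$. Hence $|U|=2q|C|\le50\alpha q/\tau_0$.

**Step 3: conclusion.** Let $Y=Y_0(F)$ with probability $7/8$, and otherwise let $Y$ be the set of non-leading elements. Every $x\in X$ lies in $Y$ with probability at least $1/8$. The set of non-leading elements contains no nonempty upper set. By Step 2, $\mathrm{depth}(X)\le50\alpha q/\tau_0$, which is the claimed bound on $\tau$. ∎

### B.4 Proof of Corollary 6.4

Theorem 6.3 gives the upper bound on $\tau^*$. The new domain has $r=|X|/2\le n$. By Theorem 6.2, it suffices to show that every set $X'$ of copies has depth at most $s(n)$.

Let $\bar X\subseteq X$ be the set of elements with a copy in $X'$. Take a random set $\bar Y$ witnessing its depth, and thin it so that all inclusion probabilities equal $1/8$. Thinning cannot increase the width.

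For $x\in\bar Y$, put the best copy of $x$ in $X'$ into $Y'$. For $x\in\bar X\setminus\bar Y$, put all its other copies in $X'$ into $Y'$. Every member of $X'$ is included with probability at least $1/8$.

Consider an initial segment of a user's order on $X'$ that lies inside $Y'$. If it contains a copy of $x$, it contains the best one. Then $x\in\bar Y$, and no other copy of $x$ lies in $Y'$. The segment thus maps injectively onto an initial segment of $\bar X$ inside $\bar Y$, and has at most $s(n)$ members. ∎

### B.5 Proof of Proposition 6.5

We identify patterns with their attribute vectors.

**(1)** We use a standard planarity argument (compare [6]). The graph of the polytope $\mathrm{conv}(X)$ is planar, so it has a proper coloring with six colors. Give the points that are not vertices a seventh color.

A user's first choice in $X$ is a vertex. If her second choice is also a vertex, it has a better neighbor, which must be her first choice. So her first two choices always have different colors. Taking $Y$ to be a uniformly random color class gives depth $1$.

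**(2)** Half-spaces in $\mathbb R^d$ have VC dimension $d+1$. By Sauer's lemma [18], upper sets have at most $N=(en/(d+1))^{d+1}$ distinct intersections with a set $X$ of at most $n$ points.

Choose $Y\subseteq X$ by fair coins. Replace it by $\emptyset$ if it contains such an intersection with more than $\log_2N+2$ points. The replacement has probability at most $1/4$, so each point stays in $Y$ with probability at least $1/4$. Hence $\mathrm{depth}(X)\le\log_2N+2$.

**(3)** For a family of rectangles, a *range* is the subfamily containing a given point of the plane. We use [16, Lemma 2.1] with its parameter $c=4$:

> For every $\ell\ge1$, there is a family $\mathcal R$ of $(\ell+1)4^{\ell-1}$ open axis-parallel rectangles such that, for every $a\ge2$, a subfamily containing no range of size $a$ has at most $\frac32(a-1)4^{\ell-1}$ members.

Consequently, every $I\subseteq\mathcal R$ contains a range, possibly empty, of size at least $\frac23(\ell+1)|I|/|\mathcal R|-1$.

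Following [16], we realize these ranges by linear costs. After an order-preserving change of each coordinate, all corners and one representative point of each range are integral. Map the rectangle $(x_1,x_2)\times(y_1,y_2)$ to
$$(5^{x_1},5^{-x_2},5^{y_1},5^{-y_2}).$$
Under the weights $(5^{-x},5^{x},5^{-y},5^{y})$, its cost is at most $4/5$ if it contains $(x,y)$, and at least $1$ otherwise.

Place $k=\lfloor d/4\rfloor$ copies of this configuration in disjoint blocks of four coordinates, with zeros elsewhere. Call the result $X$. Concatenating the weights, and perturbing them to remove ties, shows that any union of one range from each copy is an upper set.

Any random $Y$ as in Definition 5.1 has a realization with $|Y|\ge|X|/8$. This realization contains an upper set of size at least $k((\ell+1)/12-1)$.

Take $\ell=\lfloor\log_8(n/d)\rfloor$. If $\ell\ge23$, then $|X|\le k8^\ell\le n$, and the depth is at least $k(\ell+1)/24$, as required.

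If $\ell<23$, then $n/d$ is bounded, and we use the $d$ standard basis vectors instead. Positive weights induce every order on them, so their depth is at least $d/8$. ∎

### B.6 Proof of Theorem 6.6

The lower bounds on $\tau^*$, and their attainment by SLATE, follow from Theorem 6.2. A single order is linear in one attribute, so Proposition 6.5(1) covers (a) and (b). Proposition 6.5(2) covers (c), and $s(r)\le\lceil r\rceil$ covers (d).

For the upper bounds we apply Theorem 6.3. In any domain, the top $b$ patterns of one user form a $b$-fold copy of a single point. This proves (a) and (b).

Put $n=\lfloor m/b\rfloor=\lfloor2r\rfloor\ge r$. The domain of all orders contains a $b$-fold copy of $n$ points with all orders, whose depth is at least $n/8$. This proves (d).

For (c), take $X$ from Proposition 6.5(3), and fix a positive weight vector for each of its finitely many orders. Replace each point by $b$ distinct nearby points. Place the remaining $m-b|X|$ points far out in the positive orthant, at distinct positions.

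Each chosen weight vector, perturbed slightly to remove ties, ranks the clusters as it ranked $X$ and puts the remaining points last. The resulting linear domain contains a $b$-fold copy of $X$, and $\mathrm{depth}(X)\ge cd\log(r/d)$. This proves (c). ∎
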